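\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\fp}{\langle}{\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}
\title{On the Limits of Super-additivity in Short-term Fair Multi-user Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station is often required to keep each user's share of the time-slots within prescribed bounds over a finite window. Since fair schedules can be concatenated, the optimal total utility is super-additive in the window-length. In this work, the extent to which this property can be strengthened is determined, for non-negative utilities which are independent and identically distributed over time. A family of stronger relations is derived by splicing fragments of fair schedules. The family is shown to be complete: over any finite range of window-lengths, every pattern of feasibility and optimal utility which obeys it occurs in some system. The realizing systems have exponentially many users and may restrict which users are served together. Three tight bounds over the class of all systems follow. If the window-length one is feasible, the utility guaranteed by super-additivity can be raised by a factor of up to $5/4$ for long windows, and asymptotically by no more. If all window-lengths from $m\geq2$ onward are feasible, lengthening the window to $s\geq100m^2$ reduces the optimal average utility by a factor of $\Theta(m)$ in the worst case. Lastly, among window-lengths of at least $m$, the first relation beyond super-additivity appears at length $(1+o(1))\,m\ln m/\ln\ln m$.
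\end{abstract}

\section{Introduction}
An opportunistic scheduler uses channel state information to decide which users are served in each time-slot. Temporal fairness limits this freedom by bounding the fraction of the slots given to each user. Threshold rules are optimal when the bounds apply only in the long run \cite{liu,noma}. Delay requirements lead to bounds over a finite window, which were studied for single-user schedulers in \cite{liu,kulkarni}. The window-length then becomes a design parameter, and it is natural to ask what the performance at some window-lengths implies about the others.

Shahsavari, Shirani and Erkip \cite{source} formulated the multi-user problem and established three structural facts about the optimal average utility $U^*_s$ at window-length $s$. The total utility $sU^*_s$ is super-additive. The function $U^*_s$ need not be monotonic. In homogeneous systems with inequality constraints, all sufficiently long windows are feasible. Subsequent work has addressed the learning of fair schedulers \cite{learning}. To our knowledge, super-additivity has remained the only known relation between different window-lengths which holds in every system.

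One might expect that there is no other such relation. This is false. For example, every system in which the window-length one is feasible satisfies
\begin{align}
6U^*_6\geq 4U^*_4+U^*_3+U^*_1, \label{Eq:Six}
\end{align}
which does not follow from super-additivity. The reason is that each window rounds each user's quota to an integer. For suitable combinations of window-lengths, the rounding leaves a surplus \emph{whatever the demands are}, and the surplus pays for a fragment of another schedule.

In this work, we find all such relations and measure their strength. Utilities are non-negative and independent and identically distributed (i.i.d.) over time.
\begin{itemize}
\item We introduce spliced strategies, and give an arithmetic condition under which they are fair in every system (Theorem \ref{Th:Splice}). We prove a matching converse, which characterizes the possible feasible sets and utility functions over any finite range of window-lengths (Theorem \ref{Th:Conv} and Corollary \ref{Cor:Char}).
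\item When the window-length one is feasible, we show that the largest factor by which super-additivity can be improved at length $s$ has limit superior exactly $5/4$ (Theorem \ref{Th:Gap}).
\item When all window-lengths from $m\geq 2$ onward are feasible, we show that $U^*_s\geq U^*_b/(40m)$ for all feasible $b\leq s$, provided $s\geq100m^2$. This is tight up to the constant, whereas super-additivity gives no such bound (Theorem \ref{Th:Drop}).
\item When no window shorter than $m$ is feasible, we show that super-additivity is the only restriction up to length $(1+o(1))\,m\ln m/\ln\ln m$, and no further (Theorem \ref{Th:Thr}).
\end{itemize}
The inequalities hold for any number of users. The converse statements use systems with exponentially many users. These systems can be taken homogeneous when the window-length one is feasible, and otherwise have a general set of virtual users.

Some of our tools have precedents in other areas. Rounding of right-hand sides and super-additive value functions are classical in integer programming \cite{chvatal,wolsey}. Sets of the form $\{s:\sum_i\ceil{sw_i}\leq sN\}$, which are the feasible sets of homogeneous systems with only lower demands, are studied in singularity theory \cite{ln,bl}. Proposition \ref{Prop:Rigid} is similar in spirit to the theorem of Sankaran and Santos \cite{ss}, in which a lattice-point condition bounds the smallest entry of an integer vector in terms of its dimension. Our proofs use only two outside results: Dirichlet's approximation theorem and the prime number theorem.

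Sections \ref{Sec:Not} and \ref{Sec:Form} fix the notation and the model. Section \ref{Sec:Splice} describes the spliced strategy. Section \ref{Sec:Char} proves the converse and the three tight bounds. Section \ref{Sec:Conc} closes with open questions.

\section{Notation}\label{Sec:Not}
We write $\mathbb N$ for the positive integers and $[n]$ for $\{1,\dots,n\}$. For real $x$, the fractional part is $\fp{x}=x-\floor{x}$, and $\|x\|$ is the distance to the nearest integer. Constants hidden by $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{Sec:Form}
We use the model of \cite{source}. A \emph{setup} consists of $n$ users, a family $\mathsf V$ of subsets of the users called \emph{virtual users}, rational demands $0\leq\underline w_i\leq\overline w_i\leq1$ for $i\in[n]$, and the distribution of a \emph{performance vector} $(R_{\mathcal V})_{\mathcal V\in\mathsf V}$. The entries of this vector are non-negative and integrable, and each time-slot carries an independent copy of it. Activating $\mathcal V$ in a slot yields the utility $R_{\mathcal V}$. The setup is \emph{homogeneous} if $\mathsf V$ consists of all sets of at most $N_{max}$ users.

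\begin{Definition}[\bf $s$-Scheduler]
An $s$-scheduler activates one virtual user in each of $s$ slots, based on the present and past performance vectors and on private randomness. With probability one, each user $i$ must be active in at least $s\underline w_i$ and at most $s\overline w_i$ slots. The window-length $s$ is feasible if an $s$-scheduler exists, and $\mathcal S$ denotes the set of feasible window-lengths. For $s\in\mathcal S$, the supremum of the expected utility per slot over all $s$-schedulers is denoted by $U^*_s$.
\end{Definition}

Private randomness is only a convenience, since some value of the random seed does at least as well as the average. The object of our study is the dependence of $U^*_s$ on $s$.

\begin{Definition}[\bf Profile]
A $K$-profile is a pair $(S,v)$, where $\emptyset\neq S\subseteq[K]$ and $v_s\geq0$ for $s\in S$. It is realizable if some setup has $\mathcal S\cap[K]=S$ and $sU^*_s=v_s$ for all $s\in S$. It is super-additive if, whenever $b,b'\in S$ and $b+b'\leq K$, we have $b+b'\in S$ and $v_{b+b'}\geq v_b+v_{b'}$.
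\end{Definition}

In these terms, \cite[Theorem 2]{source} states that realizable profiles are super-additive.

\begin{Remark}
Our constructions use constant performance vectors, as does \cite[Example 1]{source}. If a joint density is required, one may add independent noise, uniform on $[0,\eta]$, to each entry. This leaves $\mathcal S$ unchanged and changes each $U^*_s$ by at most $\eta$.
\end{Remark}

\section{Spliced Scheduling Strategy}\label{Sec:Splice}
In this section, we build a scheduler for one window out of fragments of schedulers for other windows. A pair $(b,r)$ stands for $r$ slots taken from a $b$-scheduler.

\begin{Definition}[\bf Admissible Splice]
A splice of length $s$ is a list of integer pairs $(b_j,r_j)$, called pieces, with $1\leq r_j\leq b_j$ and $\sum_jr_j=s$. The numbers $b_j$ are its windows, and need not be distinct. The splice is admissible if
\begin{align}
\sum_j\min\big(r_j,\floor{b_jw}\big)\leq sw,\qquad\forall w\in[0,1].\label{Eq:Adm}
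\end{align}
It is a concatenation if $r_j=b_j$ for all $j$.
\end{Definition}

Concatenations are admissible. Condition \eqref{Eq:Adm} always holds at $w=1$, and only needs checking at the finitely many points where its left side jumps. Taking $w=1/\beta$ shows that an admissible splice satisfies
\begin{align}
\big|\{j:b_j\geq\beta\}\big|\leq s/\beta,\qquad\forall\beta\geq1.\label{Eq:Count}
\end{align}
In particular, all of its windows are at most $s$. The next theorem shows that admissibility, which involves no system parameter, guarantees fairness.

\begin{Theorem}\label{Th:Splice}
Consider any setup, and any admissible splice of length $s$ whose windows belong to $\mathcal S$. Then $s\in\mathcal S$ and
\begin{align*}
sU^*_s\geq\sum_jr_jU^*_{b_j}.
\end{align*}
\end{Theorem}

\begin{proof}
For each $j$, fix a $b_j$-scheduler $Q^j$. Divide the $s$ slots into consecutive blocks of lengths $r_j$. For block $j$, draw a uniformly random $r_j$-element set $T_j\subseteq[b_j]$, and run $Q^j$ for $b_j$ steps using the standard device of simulated inputs. At a step in $T_j$, give $Q^j$ the performance vector of the next real slot, and activate the virtual user it selects. At any other step, give it a privately drawn independent sample, and discard its selection.

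This strategy is causal. Conditioned on $T_j$, the inputs of $Q^j$ are i.i.d.\ with the correct distribution. Hence the run of $Q^j$ is independent of $T_j$ and is fair with probability one. Each step is retained with probability $r_j/b_j$, so the expected utility of block $j$ is $r_j$ times the expected utility per slot of $Q^j$.

In the run of $Q^j$, user $i$ is active at most $\floor{b_j\overline w_i}$ times. It is therefore active in at most $\min(r_j,\floor{b_j\overline w_i})$ slots of block $j$, and by \eqref{Eq:Adm} in at most $s\overline w_i$ slots overall. In the same way, it is inactive in at most $\min(r_j,\floor{b_j(1-\underline w_i)})$ slots of block $j$, and in at most $s(1-\underline w_i)$ slots overall. So the strategy is an $s$-scheduler. Taking the supremum over the $Q^j$ gives the inequality.
\end{proof}

Any fair schedulers can serve as the $Q^j$, including the augmented threshold based strategies of \cite{source}.

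\begin{Example}
Consider the pieces $(4,4),(3,1),(1,1)$. The left side of \eqref{Eq:Adm} jumps at $w=\frac14,\frac13,\frac12,\frac34,1$, where it equals $1,2,3,4,6$. The right side equals $\frac32,2,3,\frac92,6$ at these points. So the splice is admissible, which proves \eqref{Eq:Six}. The profile with $S=[6]$ and $v=(0,0,1,2,2,2)$ is super-additive. It is not realizable, since \eqref{Eq:Six} requires $v_6\geq7/3$.
\end{Example}

\section{Characteristics of Realizable Profiles}\label{Sec:Char}
In this section, we first show that Theorem \ref{Th:Splice} cannot be improved. We then use this fact to quantify super-additivity, non-monotonicity and feasibility in turn.

\subsection{Completeness of the Splicing Relations}
Let $\mathcal B\subset\mathbb N$ be finite and non-empty, and let $u_b\geq0$ for $b\in\mathcal B$. Define
\begin{align*}
\Phi(s)=\max\sum_jr_ju_{b_j},
\end{align*}
where the maximum is over the admissible splices of length $s$ with windows in $\mathcal B$. We construct one setup in which splicing is optimal at all window-lengths simultaneously.

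\begin{Theorem}\label{Th:Conv}
There is a setup with a constant performance vector such that, for every $s\in\mathbb N$, the window-length $s$ is feasible if and only if there is an admissible splice of length $s$ with windows in $\mathcal B$, and in that case $sU^*_s=\Phi(s)$. If $1\in\mathcal B$, the setup can be taken homogeneous.
\end{Theorem}

\begin{proof}
Take disjoint sets $X_b$ with $|X_b|=b$ for $b\in\mathcal B$, and let $X$ be their union. Introduce one user for every non-empty $I\subseteq X$, with demands
\begin{align*}
\underline w_I=0,\qquad\overline w_I=\max_{b\in\mathcal B}\frac{|I\cap X_b|}{b}.
\end{align*}
For each $x\in X_b$, introduce the virtual user $\mathcal V_x=\{I:x\in I\}$ with utility $u_b$. These virtual users are distinct.

Activating each $\mathcal V_x$, $x\in X_b$, once is a fair schedule. So $b\in\mathcal S$ and $U^*_b\geq u_b$ for $b\in\mathcal B$. By Theorem \ref{Th:Splice}, if an admissible splice of length $s$ with windows in $\mathcal B$ exists, then $s\in\mathcal S$ and $sU^*_s\geq\Phi(s)$.

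Conversely, consider a fair schedule of length $s$, in which $\mathcal V_x$ is activated $l_x$ times. For $b\in\mathcal B$ and $k\in\mathbb N$, let $r_{b,k}=|\{x\in X_b:l_x\geq k\}|$. The pairs $(b,r_{b,k})$ with $r_{b,k}>0$ form a splice of length $s$, and the total utility of the schedule is $\sum_{b,k}r_{b,k}u_b$. Fix $w\in[0,1]$. From each $X_b$, select $\floor{bw}$ elements with the largest values of $l_x$, and let $I$ be the set of all selected elements. Then
\begin{align*}
\sum_{b,k}\min\big(r_{b,k},\floor{bw}\big)=\sum_{x\in I}l_x.
\end{align*}
If $I$ is empty, this is zero. Otherwise it is the number of activations of user $I$, which is at most $s\overline w_I\leq sw$. So the splice is admissible, and the total utility is at most $\Phi(s)$.

Now let $1\in\mathcal B$ and $X_1=\{x_1\}$. Every $\mathcal V_x$ has $2^{|X|-1}$ members. Take this number as $N_{max}$, and add all other sets of at most $N_{max}$ users to $\mathsf V$, with utility zero. Every user in $\mathcal V_{x_1}$ has upper demand $1$, and all lower demands are zero. Hence, in a fair schedule, any added virtual user can be replaced by $\mathcal V_{x_1}$ without violating fairness or reducing the utility. So $\mathcal S$ and $U^*_s$ are unchanged.
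\end{proof}

\begin{Corollary}\label{Cor:Char}
A $K$-profile $(S,v)$ is realizable if and only if every admissible splice of length $s\leq K$ with windows in $S$ satisfies
\begin{align*}
s\in S\qquad\text{and}\qquad v_s\geq\sum_j\frac{r_j}{b_j}\,v_{b_j}.
\end{align*}
A realizable profile with $S=[K]$ is realized by a homogeneous setup.
\end{Corollary}

\begin{proof}
Necessity is Theorem \ref{Th:Splice}. For sufficiency, apply Theorem \ref{Th:Conv} with $\mathcal B=S$ and $u_b=v_b/b$. The hypothesis gives $\mathcal S\cap[K]\subseteq S$ and $\Phi(s)\leq v_s$ for $s\in S$. The one-piece splices $(s,s)$ give the reverse inclusion and inequality.
\end{proof}

\subsection{Accuracy of Super-additivity}
Suppose that $1\in\mathcal S$, so that every window-length is feasible. This is the case, for instance, in homogeneous setups with only upper demands. Let $([s],v)$ be a super-additive $s$-profile with $v_s>0$, and suppose we know that $tU^*_t\geq v_t$ for all $t\in[s]$. Super-additivity then guarantees nothing beyond $sU^*_s\geq v_s$. We define the largest possible improvement of this guarantee as
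\begin{align*}
\Gamma(s)=\sup_v\ \inf\Big\{\frac{sU^*_s}{v_s}:\text{ setups with }1\in\mathcal S\text{ and }tU^*_t\geq v_t,\ \forall t\in[s]\Big\}.
\end{align*}
By Theorems \ref{Th:Splice} and \ref{Th:Conv}, the infimum equals $\Phi(s)/v_s$ with $\mathcal B=[s]$ and $u_b=v_b/b$, and it is attained by a homogeneous setup.

\begin{Theorem}\label{Th:Gap}
We have $\Gamma(s)\geq\frac54-\frac1s$ for even $s\geq6$, and $\Gamma(s)\leq\frac54+O(s^{-1/4})$ as $s\to\infty$. In particular, $\limsup_{s\to\infty}\Gamma(s)=\frac54$.
\end{Theorem}

\begin{proof}
\emph{Lower bound.} Let $s=2M$ and $r=\floor{(M-1)/2}$. Take the pieces $(M+1,M+1)$ and $(M,r)$, and $M-1-r$ copies of $(1,1)$. For $w<1$, condition \eqref{Eq:Adm} reads
\begin{align*}
\floor{(M+1)w}+\min(r,\floor{Mw})\leq2Mw.
\end{align*}
For $w\geq\frac12$, this holds because $r\leq(M-1)w$. For $w<\frac12$, either the two floors are equal and their sum is at most $2Mw$, or they differ by one and their sum is at most $2(M+1)w-1<2Mw$. So the splice is admissible. The profile with $v_t=0$ for $t<M$, $v_M=1$, and $v_t=2$ for $M<t\leq s$ is super-additive. It gives $\Gamma(s)\geq(2+r/M)/2\geq\frac54-\frac1s$.

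\emph{Upper bound.} Let $s\geq8$, normalize $v_s=1$, and set $v_0=0$. The sequence $v$ is non-decreasing, and $u_b\leq1/(b\floor{s/b})\leq2/s$. Fix an admissible splice of length $s$.

\emph{Step 1: reduction to long pieces.} Let $\epsilon=s^{-1/4}$ and $\bar u=\max_{b\leq\epsilon s}u_b$. Repeating a window which attains $\bar u$ gives
\begin{align}
v_t\geq(t-\epsilon s)\bar u\geq t\bar u-2\epsilon,\qquad0\leq t\leq s.\label{Eq:Fill}
\end{align}
By \eqref{Eq:Count}, at most $1/\epsilon$ pieces have $b_j>\epsilon s$. Let $J$ index those among them with $r_j>\epsilon^2s$. The remaining ones contribute at most $2\epsilon$ to $\sum_jr_ju_{b_j}$. Define
\begin{align*}
x(t)=\max\Big\{\sum_{j\in J}y_j(v_{b_j}-b_j\bar u):\ y_j\in\mathbb Z_{\geq0},\ \sum_{j\in J}y_jb_j\leq t\Big\}.
\end{align*}
This function is non-negative, non-decreasing and super-additive. Applying \eqref{Eq:Fill} to the unused length $s-\sum_jy_jb_j$ gives the first of the inequalities
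\begin{align}
x(s)\leq1-s\bar u+2\epsilon,\qquad\sum_jr_ju_{b_j}\leq s\bar u+2\epsilon+\sum_{j\in J}\frac{r_j}{b_j}x(b_j).\label{Eq:Red}
\end{align}
The second holds because $x(b_j)\geq b_j(u_{b_j}-\bar u)$ for $j\in J$. If $x(s)=0$, then \eqref{Eq:Red} bounds the value of the splice by $1+4\epsilon$. Otherwise, write $J=[L]$ with $b_1\leq\dots\leq b_L$, and put $x_j=x(b_j)/x(s)$. By \eqref{Eq:Red}, it suffices to prove
\begin{align*}
\Sigma:=\sum_{j\in[L]}\frac{r_j}{b_j}x_j\leq\frac54+O(s^{-1/2}).
\end{align*}

\emph{Step 2: reduction to two or three pieces.} Let $g=b_1+\dots+b_L$ and $e=g-s$. If $e\leq0$, then $\Sigma\leq1$. So assume $e\geq1$, which forces $L\geq2$. Let $\theta=\min_{j\in[L]}r_j/b_j>\epsilon^2$. For $w\leq\theta$ we have $\floor{b_jw}\leq r_j$ for all $j\in[L]$. So \eqref{Eq:Adm} gives $\sum_{j\in[L]}\floor{b_jw}\leq sw$, that is,
\begin{align}
f(w):=\sum_{j\in[L]}\fp{b_jw}\geq ew,\qquad0\leq w\leq\theta.\label{Eq:f}
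\end{align}
Taking $w=\theta$ gives $e\leq L/\theta\leq\epsilon^{-3}=\epsilon s<b_1$. Hence $b_2+\dots+b_L\leq s$ and $x_2+\dots+x_L\leq1$. Also $Lb_1\leq s$ by \eqref{Eq:Count}, so $x_1\leq1/L\leq\frac12$. Since $x_1$ is the smallest $x_j$,
\begin{align}
\Sigma\leq\sum_{j\in[L]}x_j-(1-\theta)x_1\leq1+\theta x_1.\label{Eq:Sig}
\end{align}
We may therefore assume $x_1>\frac14$ and $\theta>\frac12$. Then $L\in\{2,3\}$ and $b_1>s/4$.

\emph{Step 3: the case $e\geq L-1$.} Let $\delta=s^{-1/2}$, and let $\bar f$ be the mean of $f$ over $[\theta-\delta,\theta]$. Each term of $f$ has period less than $4\delta^2$, so $\bar f=L/2+O(\delta)$. The jumps of $f$ cut the interval into at most $g\delta+4$ subintervals, of lengths $\ell_i$. On each of them, $f$ has slope $g$, and by \eqref{Eq:f} it starts from a value of at least $e(\theta-\delta)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\bar f-e(\theta-\delta)\geq\frac{g}{2\delta}\sum_i\ell_i^2\geq\frac{g\delta}{2(g\delta+4)}\geq\frac12-2\delta.
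\end{align*}
Thus $e(\theta-\delta)\leq(L-1)/2+O(\delta)$, and so $\theta\leq\frac12+O(\delta)$. Now \eqref{Eq:Sig} gives $\Sigma\leq\frac54+O(\delta)$.

\emph{Step 4: the remaining case $L=3$, $e=1$.} If $b_1<b_2$, then $2b_1+b_3\leq s$. Hence $x_2\leq x_3\leq1-2x_1$ and $\Sigma\leq2-3x_1<\frac54$. If $b_1=b_2$, take $w=1/b_1\leq\theta$ in \eqref{Eq:Adm} to get $2+\floor{b_3/b_1}\leq s/b_1<4$. Then $b_3<2b_1$, so $2b_3<g=s+1$ and $x_3\leq\frac12$. Hence $\Sigma\leq\frac13+\frac13+\frac12<\frac54$.
\end{proof}

\subsection{Extent of Non-monotonicity}
Next, suppose that the feasible window-lengths are $m,m+1,\dots$, where $m\geq2$. Super-additivity now says nothing about the step from $s-1$ to $s$. Indeed, the $s$-profile on $\{m,\dots,s\}$ with $v_{s-1}=1$ and all other values zero is super-additive. Splicing excludes such a collapse for large $s$, and gives the order of the worst possible drop. It follows that Theorem \ref{Th:Gap} has no finite analogue without the assumption $1\in\mathcal S$.

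\begin{Theorem}\label{Th:Drop}
Let $m\geq2$.
\begin{enumerate}
\item[(i)] In any setup in which all window-lengths from $m$ onward are feasible, $U^*_s\geq U^*_b/(40m)$ for all $s\geq100m^2$ and all feasible $b\leq s$.
\item[(ii)] For every $s>m$, there is a setup with $\mathcal S=\{m,m+1,\dots\}$, $U^*_{s-1}=1$ and $U^*_s<1/m$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) We first show that
\begin{align}
\sum_{t=m}^{3m-1}\fp{tw}\geq\frac m6,\qquad\frac1{3m}\leq w<1.\label{Eq:Slack}
\end{align}
If $w>1-\frac1{3m}$, then $\fp{tw}=1-t(1-w)>\frac13$ for $m\leq t<2m$, which suffices. Otherwise $\|w\|\geq\frac1{3m}$, and $k=\ceil{1/(3\|w\|)}$ satisfies $k\leq m$ and $\|kw\|\geq\frac13$. Then $\fp{tw}+\fp{(t+k)w}\geq\|kw\|\geq\frac13$. Summing over $m\leq t<2m$ counts each term of \eqref{Eq:Slack} at most twice, which proves \eqref{Eq:Slack}.

If $b\leq s/2$, concatenate $\floor{(s-m)/b}$ windows of length $b$ with one window of length at least $m$. This gives $sU^*_s\geq(s-m-b)U^*_b\geq sU^*_b/3$.

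If $b>s/2$, let $q=\floor{(s-m)/(4m^2)}$ and $r=\floor{qm/6}\leq b$. Since $s\geq100m^2$,
\begin{align*}
r\geq\frac{s-5m^2}{24m}-1\geq\frac{s}{40m}.
\end{align*}
Take the piece $(b,r)$, and $q$ copies of $(t,t)$ for each $m\leq t<3m$. These have total length $r+q(4m^2-m)\leq4m^2q\leq s-m$. Fill the remaining length with pieces $(t,t)$, $m\leq t<2m$. For $w<\frac1{3m}$, only the piece $(b,r)$ contributes to \eqref{Eq:Adm}, and it contributes at most $bw\leq sw$. For $\frac1{3m}\leq w<1$, inequality \eqref{Eq:Slack} bounds the left side of \eqref{Eq:Adm} by $r+(s-r)w-qm/6\leq sw$. So the splice is admissible, and Theorem \ref{Th:Splice} gives $sU^*_s\geq rU^*_b$.

(ii) Apply Theorem \ref{Th:Conv} with $\mathcal B=\{m,\dots,2m-1\}\cup\{s-1\}$, with $u_{s-1}=1$, and with all other $u_b$ zero. Then $\mathcal S=\{m,m+1,\dots\}$ and $U^*_{s-1}=1$. By \eqref{Eq:Count}, an admissible splice of length $s$ has at most one piece of the form $(s-1,r)$. If it has one, it also has some other piece, since $r<s$. Let $k=\ceil{(s-1)/m}$ and $w=k/(s-1)$, so that $1/m\leq w<1$. The other piece contributes at least one to \eqref{Eq:Adm}, so
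\begin{align*}
\min(r,k)+1\leq sw=k+w<k+1.
\end{align*}
Hence $r\leq k-1<s/m$, and $sU^*_s=\Phi(s)<s/m$.
\end{proof}

\subsection{Window-lengths Forced to be Feasible}
Finally, we ask where the new relations begin. Let $\sigma(m)$ be the smallest $K$ for which some super-additive $K$-profile $(S,v)$ with $\min S\geq m$ is not realizable. We first show that short admissible splices are concatenations. We use Dirichlet's theorem \cite{schmidt}: for real $\alpha_1,\dots,\alpha_L$ and $D\in\mathbb N$, there is $q\in[D^L]$ with $\|q\alpha_j\|\leq1/D$ for all $j$.

\begin{Proposition}\label{Prop:Rigid}
Let $s\geq m$ and $\Lambda=s/m$, and assume $(5\Lambda+1)^\Lambda\leq m/6$. Then every admissible splice of length $s$ whose windows are at least $m$ is a concatenation.
\end{Proposition}

\begin{proof}
By \eqref{Eq:Count}, there are $L\leq\Lambda$ pieces, and $m\leq b_j\leq s$. Apply Dirichlet's theorem with $\alpha_j=2b_j/m$ and $D=\ceil{5\Lambda}$, and put $w_0=2q/m$ and $\eta=1/(5s)$. Then
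\begin{align*}
\frac2m\leq w_0\leq\frac13,\qquad\|b_jw_0\|\leq\frac1D\leq\eta b_j.
\end{align*}
Let $w$ be either $w_0+\eta$ or $1-w_0+\eta$. In both cases $0<w<1$ and $\fp{b_jw}\leq2\eta b_j$ for all $j$. With $k_j=\floor{b_jw}$, we have the identity
\begin{align*}
\min(r_j,k_j)-r_jw=A_j-\frac{r_j\fp{b_jw}}{b_j},\qquad A_j=\frac{\min(r_j,k_j)\big(b_j-\max(r_j,k_j)\big)}{b_j}\geq0.
\end{align*}
Summing over $j$ and using \eqref{Eq:Adm} gives $\sum_jA_j\leq2\eta s=\frac25$.

Suppose that $r_j\leq b_j/2$ for some $j$. Choose $w=w_0+\eta\leq\frac12$. Then $1\leq k_j\leq b_j/2$, so $A_j\geq\frac12$, a contradiction. Suppose that $b_j/2<r_j<b_j$. Choose $w=1-w_0+\eta$. Then $b_j/2\leq b_j(w-2\eta)\leq k_j\leq b_j-1$, and again $A_j\geq\frac12$. So $r_j=b_j$ for all $j$.
\end{proof}

In the other direction, we construct windows whose rounding surplus always pays for one additional slot.

\begin{Proposition}\label{Prop:Force}
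Let $\epsilon>0$. For all sufficiently large $m$, there are a finite set $\mathcal B\subset\{m,m+1,\dots\}$ and a length $s\leq(1+\epsilon)\,m\ln m/\ln\ln m$ such that $s$ is not a sum of elements of $\mathcal B$ (with repetition allowed), but some admissible splice of length $s$ has all of its windows in $\mathcal B$.
\end{Proposition}

\begin{proof}
Fix an integer $h\geq2$ with $2/h<\epsilon$, and let $m\to\infty$. Let $P$ be the least prime with $hP\geq m$. By the prime number theorem, $hP\sim m$. Set
\begin{align*}
H=\ceil*{\frac{\ln m}{(\ln\ln m)^2}},\qquad G=\ceil*{\frac{\log_HP+3}{h}},\qquad d=Gh-3.
\end{align*}
Then $H^d\geq P$ and $Gh\sim\ln m/\ln\ln m$. For large $m$, we also have $G\geq4H$ and $G\geq h+1$.

Let $a\in[P-1]$ be a parameter to be chosen. Consider the list of $Gh$ \emph{offsets}
\begin{align*}
0,\qquad P,\qquad\text{and}\qquad aH^i\bmod P\quad(0\leq i\leq d).
\end{align*}
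For each offset $c$, take the window $hP+c$. Divide these windows, in order, into $G$ groups of $h$. Add one more window to each group, so that the group sums to $T=h(h+2)P$. The added window lies in $[hP,2hP]$. We obtain a list $b_1,\dots,b_L$ of $L=G(h+1)$ windows, each at least $hP\geq m$. Let $\mathcal B$ be the set of these windows, and let
\begin{align*}
s=GT+1\sim\Big(1+\frac2h\Big)\frac{m\ln m}{\ln\ln m}.
\end{align*}

We claim that
\begin{align}
\sum_{j\in[L]}\fp{b_jw}\geq1,\qquad\frac1{hP}\leq w<1.\label{Eq:One}
\end{align}
Suppose that the sum is less than one for some $w\in[0,1)$. The sum over each group then lies in $[0,1)$ and is congruent to $Tw$ modulo one. So the $G$ group sums are equal, and $\fp{b_jw}<1/G$ for all $j$. Comparing the windows $hP+c$ and $hP$ gives $\|cw\|<1/G$ for every offset $c$. For $c=P$, this means that $w=k/P+\tau$ with $k\in\{0,\dots,P\}$ and $|\tau|<1/(GP)$. The other offsets then give
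\begin{align*}
\|aH^ik/P\|<\frac2G\leq\frac1{2H},\qquad0\leq i\leq d.
\end{align*}
If $\|x\|<1/(2H)$, then $\|Hx\|=H\|x\|$. Hence $\|ak/P\|<H^{-d}\leq1/P$, so $P$ divides $ak$, and $k\in\{0,P\}$. If $k=P$, then $\tau<0$ and $\fp{hPw}=1-hP|\tau|>1-h/G\geq1/G$, which is impossible. So $k=0$ and $w<1/(hP)$. This proves \eqref{Eq:One}.

Now take the pieces $(b_j,b_j)$, $j\in[L]$, together with $(hP,1)$. The last piece contributes nothing to \eqref{Eq:Adm} when $w<1/(hP)$. When $1/(hP)\leq w<1$, it contributes one, while by \eqref{Eq:One} the others contribute at most $GTw-1$. So the splice is admissible for every $a$.

It remains to choose $a$. Each window satisfies $b_j\equiv a\rho_j\pmod P$ for an integer $\rho_j$ which does not depend on $a$, and $s\equiv1\pmod P$. If $s=\sum_jy_jb_j$ with integers $y_j\geq0$, then
\begin{align*}
\sum_jy_j\leq G(h+2)\qquad\text{and}\qquad a\sum_jy_j\rho_j\equiv1\pmod P.
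\end{align*}
At most $2^{L+G(h+2)}=m^{o(1)}$ vectors $y$ satisfy the first condition. Each of them satisfies the second for at most one $a$. Since there are $P-1\sim m/h$ values of $a$, some value admits no such $y$.
\end{proof}

The two propositions match to first order.

\begin{Theorem}\label{Th:Thr}
As $m\to\infty$,
\begin{align*}
\sigma(m)=(1+o(1))\,\frac{m\ln m}{\ln\ln m}.
\end{align*}
\end{Theorem}

\begin{proof}
Fix $\epsilon\in(0,1)$ and let $m$ be large. If $m\leq s\leq K\leq(1-\epsilon)\,m\ln m/\ln\ln m$, then $\Lambda=s/m$ satisfies
\begin{align*}
(5\Lambda+1)^\Lambda\leq(\ln m)^\Lambda\leq m^{1-\epsilon}\leq m/6.
\end{align*}
By Proposition \ref{Prop:Rigid}, the conditions of Corollary \ref{Cor:Char} for a $K$-profile with $\min S\geq m$ involve only concatenations. So every such super-additive profile is realizable.

In the other direction, take $\mathcal B$ and $s$ from Proposition \ref{Prop:Force}. Let $S$ be the set of sums of elements of $\mathcal B$ which lie in $[s]$, and let $v=0$. This $s$-profile is super-additive, and $s\notin S$. By Theorem \ref{Th:Splice}, it is not realizable. Hence $\sigma(m)\leq s\leq(1+\epsilon)\,m\ln m/\ln\ln m$.
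\end{proof}

The failure exhibited in this proof concerns feasibility alone. Thus a set of window-lengths which is closed under addition need not be the feasible set of any setup, whatever the virtual users and the demands.

\section{Conclusion}\label{Sec:Conc}
We have determined how far the super-additivity of short-term fair scheduling can be strengthened over the class of all setups with non-negative i.i.d.\ utilities. Admissible splices give relations which hold in every setup, and over a finite range of window-lengths there are no others. When the window-length one is feasible, they improve on super-additivity by a factor whose worst case is asymptotically $5/4$. When all window-lengths from $m\geq2$ onward are feasible, they limit the drop in optimal utility at lengths $s\geq100m^2$ to a factor of order $m$. Among windows of length at least $m$, they first depart from super-additivity at about $m\ln m/\ln\ln m$. Since the converse uses many users, smaller classes of setups may obey additional relations. Characterizing the profiles for a fixed $N_{max}$, and for homogeneous setups in which the window-length one is infeasible, remains open.

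\end{document}
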